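# A Short Proof of the Rank Theorem for Generalized Single-Hidden Layer Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized single-hidden layer feedforward network (GSLFN) has random hidden nodes and output weights that are affine functions of its $n$ inputs. The main theorem of Wang *et al.* asserts that $L$ such nodes almost surely interpolate $L(n+1)$ samples. As printed, the theorem is false. We prove its full conclusion for every non-polynomial real analytic activation function and every set of inputs in general position, and we show that none of these hypotheses can simply be omitted. The proof expands one determinant and isolates one of its terms. For the logistic, softplus and Gaussian functions this takes a few lines.

**Keywords:** feedforward networks, random hidden nodes, exact interpolation, general position, analytic activation functions.

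## 1 Introduction

A basic question about single-hidden layer feedforward networks (SLFNs) is how many samples a given number of hidden nodes can fit. Huang *et al.* [2] asserted that $N$ random nodes with any infinitely differentiable activation function fit $N$ distinct samples. Wang *et al.* [1, Theorem 3] adapted that argument to affine output weights and asserted that $L$ nodes fit $L(n+1)$ samples. However, the assertion of [2] is known to be false in that generality [3,4]. The proof in [1] inherits the faulty step, in which an overdetermined linear system is taken to be inconsistent. It also treats columns that share a hidden node as if they could be chosen independently.

Several related results are valid. Baum [5] showed that about $N/n$ threshold nodes realize any binary labelling of inputs in general position, by using hyperplanes to split the inputs into groups. For analytic activation functions, Zhang *et al.* [6, Lemma E.1] proved a rank theorem for the analogous matrix with $Ln$ columns and no biases. Madden and Thrampoulidis [7] streamlined that proof, and extended the result by means of Hadamard powers, Cauchy–Binet expansions and Taylor truncation. Both papers require generic inputs and omit the constant terms of the output weights. For $\tanh$ and almost all inputs, the count $L(n+1)$ follows from the linear independence result of Bioli *et al.* [8, Proposition 2.3] and a sampling argument such as that of Dus [9].

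In this paper, we give counterexamples to the printed theorem and prove a corrected one, Theorem 2. It keeps the bound $N\le L(n+1)$, the fixed inputs, the arbitrary continuous distribution and the conclusion with probability one. We know of no earlier valid proof at this strength. The simplification is to work with a single finite sum, of whose coefficients we need only know that they are nonzero. No Taylor coefficient is computed, and no result on neural networks is assumed.

We isolate a term of this sum in one of two ways, both of which have precedents. Making one exponential dominate is the idea behind Draisma's bound on secant dimensions [10]. Separating nodes by their complex singularities is the method of Fefferman [11], used recently by Grohs and Trödler [12].

## 2 Preliminaries

Points of $\mathbf R^n$ are in *general position* if any $n+1$ or fewer of them are affinely independent. A random vector has a *continuous distribution* if it has a density, or if its coordinates are independent and have no atoms.

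From complex analysis we use the identity theorem, the theorems of Liouville and Montel, and the fact that a power series with finite radius of convergence has a singular point on its circle of convergence. The first lemma is standard.

**Lemma 1.** An analytic function $F\not\equiv0$ on $\mathbf R^d$ is almost surely nonzero under any continuous distribution.

*Proof.* For independent coordinates, use induction on $d$. Choose $t_0$ with $F(\cdot,t_0)\not\equiv0$. Almost surely the first $d-1$ coordinates $\mathbf y$ satisfy $F(\mathbf y,t_0)\ne0$. Then $F(\mathbf y,\cdot)$ has countably many zeros, which the last coordinate almost surely avoids. The Gaussian case shows that the zero set is Lebesgue null, which covers all densities. □

We say that $g$ *rescales to the exponential* if there are constants $\alpha_q,\beta_q,\gamma_q$ such that

$$\alpha_q\,g(\beta_qz+\gamma_q)\to e^z\quad(q\to\infty)\qquad\text{for all }z\in\mathbf R.\tag{1}$$

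The constants must be real, except that complex ones are allowed when $g$ is entire. For the logistic and softplus functions, take $e^qg(z-q)$. For the Gaussian $e^{-z^2}$, take $e^{q^2}g(z/(2q)-q)$.

The next lemma is a weak form of the Wiman–Valiron theorem [13]. We prove it by a weighted maximum, in the manner of Zalcman [14].

**Lemma 2.** Every non-polynomial entire function $g$ rescales to the exponential.

*Proof.* Let $M(r)=\max_{|z|\le r}|g(z)|$. For each positive integer $q$ there is an $r>0$ with $M(2r)>3^qM(r)$, since otherwise $g$ has polynomial growth. Let $z_q$ maximize $|g(z)|(3r-|z|)^q$ on $|z|\le3r$. The maximum is at least $M(2r)r^q>M(r)(3r)^q$, so $r<|z_q|<3r$. Put

$$\eta_q=\frac{3r-|z_q|}{q|z_q|}<\frac2q,\qquad h_q(z)=\frac{g(z_q(1+\eta_qz))}{g(z_q)}.$$

For $|z|<q$, maximality gives

$$|h_q(z)|\le\Bigl(1-\frac{|1+\eta_qz|-1}{q\eta_q}\Bigr)^{-q}.$$

The right side tends to $e^{\operatorname{Re}z}$ locally uniformly. By Montel's theorem, a subsequence of $h_q$ converges to an entire function $h$ with $|h(z)e^{-z}|\le1$ and $h(0)=1$. Liouville's theorem gives $h(z)=e^z$. □

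For $N=L(n+1)$, an *assignment* is a map $\{1,\dots,N\}\to\{1,\dots,L\}$ that takes each value $n+1$ times.

**Lemma 3.** Given $N=L(n+1)$ points in general position in $\mathbf R^n$, there are an ordering $\mathbf x_1,\dots,\mathbf x_N$, an assignment $\pi$ and labels $e_1,\dots,e_N\in\{0,1\}$ such that, for every $k$, some affine function $v_k$ satisfies

$$v_k(\mathbf x_l)=e_l\ \text{ if }l\le k\text{ and }\pi(l)=\pi(k),\qquad 0<v_k(\mathbf x_l)<1\ \text{ if }l>k.$$

*Proof.* Let $Y$ consist of at least $n+1$ of the points. Call $S\subsetneq Y$ a *face* of $Y$ if some affine function is zero on $S$ and positive on $Y\setminus S$. By general position, the nonempty faces are the vertex sets of the proper faces of the convex hull of $Y$, and these are simplices. Hence every subset of a face is a face, and every face lies in a face with $n$ points (a facet).

Start with the set $Y_1$ of all the points and its face $S_1=\emptyset$. Round $i=1,\dots,L$ proceeds as follows.

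1. Enlarge $S_i$ to a facet $A_i$ of $Y_i$. Let $h_i$ be the affine function that vanishes on $A_i$ and has maximum $1$ on $Y_i$.
2. The maximum is attained on a face $T_i$. Choose $\mathbf r_i\in T_i$, and put $S_{i+1}=T_i\setminus\{\mathbf r_i\}$ and $Y_{i+1}=Y_i\setminus(A_i\cup\{\mathbf r_i\})$.
3. Append to the ordering the points of $A_i\setminus S_i$, then those of $S_{i+1}$, then $\mathbf r_i$.

For $i<L$, the set $S_{i+1}$ is a face of $Y_i$ and hence of $Y_{i+1}$, so the next round can begin. After round $L$, both $Y_{L+1}$ and $S_{L+1}$ are empty. Assign $A_i\cup\{\mathbf r_i\}$ to $i$, with label $0$ on $A_i$ and label $1$ on $\mathbf r_i$.

Suppose $\mathbf x_k$ is appended in round $i$. If $\mathbf x_k=\mathbf r_i$, all later points lie in $Y_i\setminus(A_i\cup T_i)$, so $v_k=h_i$ works. Otherwise, the points $\mathbf x_l$ with $l\le k$ and $\pi(l)=\pi(k)$ form a subset of $A_i$ or of $S_{i+1}$. They therefore form a face of $Y_i$, and a small positive multiple of a function defining this face works. □

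## 3 Generalized Single-Hidden Layer Feedforward Networks

Let $(\mathbf x_k,\mathbf t_k)\in\mathbf R^n\times\mathbf R^m$, $k=1,\dots,N$, be the samples. Write $u_i(\mathbf x)=\mathbf a_i\cdot\mathbf x+b_i$ and $\bar{\mathbf x}=[1,\mathbf x^{\mathrm T}]^{\mathrm T}$. The GSLFN of [1] with activation function $g:\mathbf R\to\mathbf R$ has $j$th output $\sum_{i=1}^Lg(u_i(\mathbf x))\,\bar{\mathbf x}^{\mathrm T}\mathbf w_{ij}$. It fits the samples exactly when $\mathbf{GW}=\mathbf T$, where $\mathbf W=[\mathbf w_{ij}]$, the rows of $\mathbf T$ are the targets, and

$$\mathbf G=\begin{bmatrix}g(u_1(\mathbf x_1))\bar{\mathbf x}_1^{\mathrm T}&\cdots&g(u_L(\mathbf x_1))\bar{\mathbf x}_1^{\mathrm T}\\\vdots&&\vdots\\g(u_1(\mathbf x_N))\bar{\mathbf x}_N^{\mathrm T}&\cdots&g(u_L(\mathbf x_N))\bar{\mathbf x}_N^{\mathrm T}\end{bmatrix}_{N\times L(n+1)}.\tag{2}$$

Theorem 3 of [1] claims that $\operatorname{rank}\mathbf G=N$ almost surely whenever $N\le L(n+1)$, $g$ is infinitely differentiable, and the input coordinates satisfy a distinctness condition. Even if all $Nn$ coordinates are distinct, the claim fails in three ways.

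- **Polynomial activation functions.** If $g$ has degree $d$, each column samples a polynomial of degree at most $d+1$. The rank is then at most $\binom{n+d+1}{n}$ for every $L$.
- **Smooth activation functions.** Let $g$ be smooth with $g(t)=1/t$ for $t\ge1$. Draw $b_i$ from $[2,3]$ and $\mathbf a_i$ from a box about $\mathbf 0$ so small that all $u_i(\mathbf x_k)\ge1$. Since $u_i\,g(u_i)=1$ at the inputs, the span of every block contains the all-ones vector. The rank is at most $Ln+1$, which is less than $L(n+1)$ for $L\ge2$.
- **Affinely dependent inputs.** For $n=2$, $N=3L$ and $\mathbf x_k=(k,N+k)$, each block has rank at most $2$. Thus $\operatorname{rank}\mathbf G\le2L<N$ for every $g$.

The second example also shows that the local hypothesis of [7], that $g$ is analytic and non-polynomial near one point, does not suffice for the count $L(n+1)$. As for the third, any affinely dependent set of at most $n+1$ inputs is a counterexample with $L=1$. General position is therefore the weakest possible input condition that is inherited by subsets and does not involve $L$.

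Now let $g$ be analytic on $\mathbf R$, and let the $N\le L(n+1)$ inputs be in general position. To prove that the rows of $\mathbf G$ are independent, we may add further inputs in general position and assume $N=L(n+1)$. Laplace expansion along the $L$ blocks gives

$$\det\mathbf G=D_g(\mathbf u):=\sum_\sigma c_\sigma\prod_{k=1}^Ng\bigl(u_{\sigma(k)}(\mathbf x_k)\bigr),\qquad c_\sigma=\pm\prod_{i=1}^L\det[\bar{\mathbf x}_k]_{\sigma(k)=i},\tag{3}$$

where $\mathbf u=(u_1,\dots,u_L)$ and $\sigma$ runs over all assignments. By general position, **every $c_\sigma$ is nonzero**. By Lemma 1, it remains only to show that $D_g\not\equiv0$.

## 4 Main Results

We begin with the case in which one term of (3) can be made to dominate. For the logistic, softplus and Gaussian functions this is the entire proof, and Lemmas 2 and 3 are not needed.

**Theorem 1.** Let $g$ be analytic on $\mathbf R$ and rescale to the exponential. Given $N\le L(n+1)$ inputs in general position and hidden parameters $(\mathbf a_i,b_i)_{i\le L}$ with any continuous distribution, $\operatorname{rank}\mathbf G=N$ with probability one.

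*Proof.* Take $N=L(n+1)$ and suppose $D_g\equiv0$. If $g$ is entire, this identity extends to complex parameters. Replacing each $u_i$ by $\beta_qu_i+\gamma_q$, multiplying by $\alpha_q^N$ and using (1), we obtain $D_{\exp}\equiv0$.

Choose a linear function $s$ and number the inputs so that $s(\mathbf x_1)<\dots<s(\mathbf x_N)$. Taking $\mathbf u=(ts,2ts,\dots,Lts)$ gives

$$\sum_\sigma c_\sigma\exp\Bigl(t\sum_k\sigma(k)s(\mathbf x_k)\Bigr)=0\qquad\text{for all }t\in\mathbf R.$$

The nondecreasing assignment is the unique maximizer of the inner sum, because exchanging an inverted pair increases that sum. Its term dominates as $t\to\infty$, a contradiction. □

The main theorem covers every non-polynomial analytic activation function.

**Theorem 2.** Let $g$ be analytic on $\mathbf R$ and not a polynomial. Given $N\le L(n+1)$ inputs in general position and hidden parameters $(\mathbf a_i,b_i)_{i\le L}$ with any continuous distribution, with probability one

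$$\operatorname{rank}\mathbf G=N,$$

and hence for every $\mathbf T$ there is a $\mathbf W$ with $\|\mathbf{GW}-\mathbf T\|=0$.

*Proof.* Let $f$ be the sum of the Taylor series of $g$ at $0$, and let $\rho$ be its radius of convergence. If $\rho=\infty$, then $g$ is entire, and Lemma 2 and Theorem 1 apply. So let $\rho<\infty$, take $N=L(n+1)$, and suppose $D_g\equiv0$.

*Two singular points.* The function $f$ has a singular point $p$ with $|p|=\rho$. It is not real, because $g$ is analytic at $\pm\rho$. Its conjugate $\bar p$ is also singular, because the series has real coefficients. Therefore

$$\varphi(t)=f\bigl(p+t(\bar p-p)\bigr),\qquad0<t<1,$$

is analytic and extends analytically to neither $0$ nor $1$.

By the identity theorem, $D_f$ vanishes on the convex open set of complex parameters for which all $|u_i(\mathbf x_k)|<\rho$. Hence $D_\varphi(\mathbf u)=0$ for every real $\mathbf u$ with all $u_i(\mathbf x_k)\in(0,1)$.

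*Isolating one term.* Take the ordering, assignment $\pi$ and labels of Lemma 3. For $0\le k\le N$, let $U_k$ be the set of real $\mathbf u$ such that

$$u_{\pi(l)}(\mathbf x_l)=e_l\ \text{ for }l\le k,\qquad0<u_j(\mathbf x_l)<1\ \text{ for }l>k\text{ and all }j.$$

This is a convex open subset of an affine space. On it, define the analytic function

$$F_k(\mathbf u)=\sum_{\sigma=\pi\text{ on }\{1,\dots,k\}}c_\sigma\prod_{l>k}\varphi\bigl(u_{\sigma(l)}(\mathbf x_l)\bigr).$$

We show by induction that $U_k\ne\emptyset$ and $F_k=0$ on $U_k$. This is a contradiction, since $F_N$ is the nonzero constant $c_\pi$.

The case $k=0$ holds because $F_0=D_\varphi$ and $U_0$ contains $(\frac12,\dots,\frac12)$. Assume the claim for $k-1$ and put $i=\pi(k)$. Let $V$ be the open subset of $U_k$ on which $0<u_j(\mathbf x_k)<1$ for all $j\ne i$. It is nonempty: take any element of $U_{k-1}$ and replace $u_i$ by $v_k$.

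Fix $\mathbf u\in V$. By general position, some affine function $w$ equals $1$ at $\mathbf x_k$ and $0$ at the other $n$ inputs assigned to $i$ by $\pi$. Form $\mathbf u^t$ from $\mathbf u$ by replacing $u_i$ with $u_i+(t-e_k)w$, whose value at $\mathbf x_k$ is $t$. For $t\in(0,1)$ near $e_k$, we have $\mathbf u^t\in U_{k-1}$. Separating the terms with $\sigma(k)=i$ from the others gives

$$0=F_{k-1}(\mathbf u^t)=\varphi(t)P(t)+Q(t),\qquad P(e_k)=F_k(\mathbf u).$$

Both $P$ and $Q$ are analytic at $e_k$, since every argument of $\varphi$ in them lies in $(0,1)$ when $t=e_k$. If $P(e_k)\neq0$, then $-Q/P$ extends $\varphi$ analytically to $e_k$, which is impossible. Thus $F_k=0$ on $V$, and by the identity theorem on all of $U_k$. □

The required number of hidden nodes follows at once. This corrects Theorem 4 of [1], in which $N/(n+1)$ must also be rounded up.

**Theorem 3.** Let $g$ and the distribution be as in Theorem 2. Given $N$ inputs in general position and $\varepsilon>0$, the least $L$ for which, with probability one, every $\mathbf T$ admits a $\mathbf W$ with $\|\mathbf{GW}-\mathbf T\|<\varepsilon$ is $\lceil N/(n+1)\rceil$.

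*Proof.* For this $L$, Theorem 2 gives zero error. For smaller $L$, the columns of $\mathbf G$ span a proper subspace of $\mathbf R^N$, and there are targets arbitrarily far from it. □

## 5 Conclusions

The rank theorem of [1] is false under its printed hypotheses, but its full conclusion holds for non-polynomial analytic activation functions and inputs in general position. General position makes every coefficient in (3) nonzero, and either an exponential limit or a pair of conjugate singularities isolates one of them. Among analytic activation functions, the theorem fails exactly for the polynomials. Smoothness cannot replace analyticity, although we do not claim that every non-analytic activation function fails.
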